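# A short proof of the optimality of constant or two-period R and D expenditures under an incremental incentive with one-period memory

Claude

*Autonomous unpublished manuscript*

A firm maximizes a discounted sum of profits, given by a bounded upper semi-continuous function of R and D spending on a compact interval, plus a piecewise linear incentive on the change in spending since the previous period. The theorem of L'Écuyer, Haurie and Hollander that some optimal sequence is constant or has period two is derived from the triangle inequality, together with their optimal policy and its static characterization. No dynamic programming is needed, and the two spending levels of the cycle come from independent maximizations in one variable.

*triangle inequality \* economics \* investment \* taxation*

## 1. Introduction

An incremental tax credit rewards a firm for raising its R and D expenditures (RDE) above their past level. It therefore also gives the firm a reason to spend little now in order to qualify later. L'Écuyer, Haurie and Hollander [1] solved the firm's problem for a piecewise linear scheme with one-period memory. If the penalty rate on decreases is at least the premium rate on increases, a constant sequence is optimal. Otherwise it is optimal to switch between two levels according to a threshold, and a constrained program in four variables determines this policy.

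The proof in [1] rests on the theory of discounted dynamic programming with upper semi-continuous rewards. It applies a six-case analysis to the Bellman equation in the first regime. In the second it defines the policy through the unknown value function, and a further comparison of policies is needed to justify the static program. I know of no other proof, although I have not been able to consult the same authors' later paper [2]. A related model with equal rates is due to Weitzman [3]. Cycles caused by rewards based on past performance are also studied in [4], and price cycles caused by reference effects in [5].

This note proves Propositions 2 and 3 and Corollary 1 of [1] under the original hypotheses. The idea is to measure every change in spending from one fixed reference level. This bounds the objective by a sum in which each period's decision appears alone, and the bound is attained. Section 2 states the model and the inequality used. Section 3 gives the proofs, and Section 4 solves an example in closed form. The numerical treatment of longer memories in [1] is not considered.

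## 2. RDE under incentive: A triangle inequality approach

Let $A=[0,b]$, let $f:A\to\mathbb R$ be bounded and upper semi-continuous, and let $\alpha\in(0,1)$. For a penalty rate $\delta\in\mathbb R$ and a premium rate $\gamma\in\mathbb R$, the incentive paid when RDE moves from $x$ to $a$ is

$$h(x,a)=\delta\min(0,a-x)+\gamma\max(0,a-x). \tag{1}$$

Given $x_0\in A$, the firm chooses $a_0,a_1,\dots$ in $A$ to maximize

$$\Phi=\sum_{t=0}^{\infty}\alpha^t\big(f(a_t)+h(x_t,a_t)\big),\qquad x_{t+1}=a_t. \tag{2}$$

Write $V_*(x_0)$ for the supremum of $\Phi$ over all sequences. A policy $\mu:A\to A$ is optimal if the sequence $a_t=\mu(x_t)$ attains $V_*(x_0)$ for every $x_0$. In [1] the supremum is taken over policies. The two definitions agree, because for each $x_0$ we shall exhibit an optimal sequence generated by a policy.

All series below converge absolutely, their terms being bounded multiples of $\alpha^t$. All maxima exist by upper semi-continuity on a compact set.

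Since $h(x,a)=\frac{\gamma+\delta}{2}(a-x)+\frac{\gamma-\delta}{2}|a-x|$, we have

$$h(x,y)+h(y,z)-h(x,z)=\frac{\gamma-\delta}{2}\big(|x-y|+|y-z|-|x-z|\big). \tag{3}$$

The last factor is nonnegative, and it vanishes exactly when $y$ lies between $x$ and $z$, endpoints included. Thus a detour through $y$ never gains when $\delta\ge\gamma$, and never loses when $\delta<\gamma$.

## 3. Optimal RDE in the two regimes

The reference level is the initial state in the first proposition and the threshold in the second.

**Proposition 1.** *Let $\delta\ge\gamma$ and $x_0\in A$. If $a_*$ maximizes $h(x_0,a)+f(a)/(1-\alpha)$ over $A$, then the constant sequence $a_t\equiv a_*$ is optimal. Consequently*

$$V_*(x)=\max\Big\{\max_{0\le a\le x}\Big(\delta(a-x)+\frac{f(a)}{1-\alpha}\Big),\ \max_{x\le a\le b}\Big(\gamma(a-x)+\frac{f(a)}{1-\alpha}\Big)\Big\}. \tag{4}$$

**Proof.** By (3), $h(x_t,a_t)\le h(x_0,a_t)-h(x_0,x_t)$. Insert this in (2), and use $x_{t+1}=a_t$ and $h(x_0,x_0)=0$:

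$$\Phi\le\sum_{t=0}^\infty\alpha^t\big(f(a_t)+(1-\alpha)h(x_0,a_t)\big)\le\frac{f(a_*)}{1-\alpha}+h(x_0,a_*).$$

The right side is the value of the constant sequence $a_*$. By (1), it equals (4) at $x=x_0$. ∎

Suppose now that $\delta<\gamma$, and put

$$p=\delta-\alpha\gamma,\qquad q=\gamma-\alpha\delta,\qquad\text{so that}\quad q-p=(1+\alpha)(\gamma-\delta)>0.$$

These are the net incentives per unit spent at a trough and at a peak, once next period's reversal is counted. Let $a_*$ and $a_{**}$ be any maximizers, respectively, in

$$P=\max_{a\in A}\big(f(a)+pa\big),\qquad Q=\max_{a\in A}\big(f(a)+qa\big), \tag{5}$$

and define

$$x_*=\frac{Q-P}{q-p},\qquad K=P-px_*=Q-qx_*. \tag{6}$$

**Proposition 2.** *If $\delta<\gamma$, the following hold.*

*(i) $a_*\le x_*\le a_{**}$.*

*(ii) The policy*

$$\mu_*(x)=\begin{cases}a_*&\text{if }x>x_*,\\ a_{**}&\text{if }x\le x_*\end{cases} \tag{7}$$

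*is optimal, and so is the sequence that starts with $\mu_*(x_0)$ and alternates between $a_*$ and $a_{**}$. Moreover,*

$$V_*(x)=h(x,x_*)+\frac{K}{1-\alpha}. \tag{8}$$

*(iii) $x_*=(v_*-u_*)/(\gamma-\delta)$, where*

$$u_*=f(a_*)+\alpha V_*(a_*)+\delta a_*,\qquad v_*=f(a_{**})+\alpha V_*(a_{**})+\gamma a_{**}.$$

**Proof.** (i) Evaluating each objective in (5) at the other's maximizer gives $Q\ge P+(q-p)a_*$ and $P\ge Q-(q-p)a_{**}$. These are the two inequalities claimed.

(ii) Define

$$G(a)=f(a)+h(x_*,a)+\alpha h(a,x_*)=\begin{cases}f(a)+p(a-x_*)&\text{if }a\le x_*,\\ f(a)+q(a-x_*)&\text{if }a\ge x_*.\end{cases}$$

By (5) and (6), $G\le K$ on $A$, and by (i), $G(a_*)=G(a_{**})=K$. By (3), $h(x_t,a_t)\le h(x_t,x_*)+h(x_*,a_t)$. Insert this in (2) and use $x_{t+1}=a_t$:

$$\Phi\le h(x_0,x_*)+\sum_{t=0}^\infty\alpha^tG(a_t)\le h(x_0,x_*)+\frac{K}{1-\alpha}.$$

Equality holds throughout if and only if, for every $t$,

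$$x_*\text{ lies between }x_t\text{ and }a_t,\quad\text{and}\quad G(a_t)=K. \tag{9}$$

By (i), both the sequence generated by $\mu_*$ and the alternating sequence satisfy (9).

(iii) By (8), $f(a)+\alpha V_*(a)=G(a)-h(x_*,a)+\alpha K/(1-\alpha)$. Taking $a=a_*\le x_*$ and $a=a_{**}\ge x_*$ gives

$$u_*=\delta x_*+\frac{K}{1-\alpha},\qquad v_*=\gamma x_*+\frac{K}{1-\alpha}. \tag{10}$$

Subtract the first equation from the second. ∎

Condition (9) describes all optimal sequences. If $x_*<a_{**}$, the policy (7) generates the alternating sequence itself, which has period two. If $x_*=a_{**}$, then $f(x_*)=K$, and the constant sequence $x_*$ is optimal from every initial state. In that case $x_*$ also attains $P$, so (7) generates this constant sequence when $a_*$ is taken to be the largest maximizer.

The static program of [1] now separates into the two problems (5).

**Corollary 1.** *Let $\delta<\gamma$, and consider maximizing $u+v$ over $a_1,a_2\in A$ and $u,v\in\mathbb R$ subject to*

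$$u-\alpha v=f(a_1)+pa_1,\qquad v-\alpha u=f(a_2)+qa_2, \tag{11}$$

$$(\gamma-\delta)a_1\le v-u\le(\gamma-\delta)a_2. \tag{12}$$

*The solutions are exactly the points $(a_1,a_2,u,v)=(a_*,a_{**},u_*,v_*)$, with $a_*$ and $a_{**}$ any maximizers in (5). Hence every solution yields an optimal policy: spend $a_1$ if $x>(v-u)/(\gamma-\delta)$, and $a_2$ otherwise. Deleting (12) does not change the solutions.*

**Proof.** Delete (12). Since $\alpha^2\ne1$, equations (11) determine a unique $(u,v)$ for each $(a_1,a_2)$, and their sum is

$$(1-\alpha)(u+v)=\big(f(a_1)+pa_1\big)+\big(f(a_2)+qa_2\big).$$

Thus $u+v$ is maximal exactly when $a_1$ attains $P$ and $a_2$ attains $Q$. In that case $(u,v)=(u_*,v_*)$, because (10) and (6) give $u_*-\alpha v_*=P$ and $v_*-\alpha u_*=Q$. These points satisfy (12) by Proposition 2(i) and (iii), so restoring (12) changes nothing. The policy described is (7). ∎

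In formula (32) of [1] the two spending levels appear interchanged. They should be read in the order above, which is that of formula (21) there.

Several ingredients have precedents. Shifting a term from one period to the next is the standard telescoping step of verification arguments, and replacing an incentive by a static net price is the idea of the ratchet principle [3]. The case analysis in [1] for $\delta\ge\gamma$ amounts to using (3) inside the Bellman equation. The comparison of maximizers in (i) also occurs in [1], applied to expressions containing $V_*$. The main simplification is to route every move through the explicit level $x_*$, which makes the value function a result of the proof rather than an input to it.

## 4. A numerical illustration

Take the data of the example in [1], namely $f(a)=2\ln(1+a)-a$, $b=4$, $\alpha=0.9$, $\gamma=0.5$ and $\delta=0$, but with a memory of one period instead of three. Then $p=-0.45$ and $q=0.5$. Since $f$ is concave, the first-order conditions for (5) give

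$$a_*=11/29,\qquad a_{**}=3.$$

Hence $P=2\ln(40/29)-0.55$ and $Q=2\ln4-1.5$, so that $x_*\approx1.241$ and $K\approx0.652$.

A firm starting at $x_0=1$, its optimal level without the incentive, spends $3,\ 11/29,\ 3,\ 11/29,\dots$. By (8) it earns about $6.639$, against about $3.863$ for remaining at $1$.

## 5. Conclusion

For a piecewise linear incentive with one-period memory, the two regimes correspond to the two signs in (3). When detours never gain, the firm can do no better than move once and stay. When detours never lose, it can do no better than cross a fixed level in every period, choosing the best point on each side. The argument depends on the incentive involving only two consecutive decisions, and it does not explain the five-period cycle found numerically in [1] for a three-period memory.
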